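# Jump-Starting Policy Search in Arbitrary Partially Observed Environments with Guides That Span

Claude

*Autonomous unpublished manuscript*

## Abstract

In Jump-Start Reinforcement Learning (JSRL), a guide-policy begins each episode and then hands control to the learner. We ask what the guide must supply when the learner has no model, no value function class and no view of the state. Visiting the states of a good policy is not enough, even with three hidden states. We show that it is enough to *span* them. This means that the policy's state distributions are signed combinations, with total coefficient at most $K$, of $m$ weighted versions of the guide's handoff distribution.

With $A$ actions, $O$ observations and horizon $H$, our algorithm uses $\mathrm{poly}(m,K,A,O,H,1/\varepsilon)$ episodes to compete within $\varepsilon$ with every spanned history-dependent policy. The environment is otherwise arbitrary: it may have infinitely many hidden states, and no observability or rank condition is imposed. With arbitrarily many observations and values of rank $d$, the same algorithm competes with every spanned member of a finite class $\Pi$ of reactive policies in $\tilde O(AK^2d^3H^4\log(m|\Pi|)/\varepsilon^2)$ episodes. It needs neither realizability nor a simulator. Lower bounds show that adaptivity is necessary, and that the second bound needs both the factor $K^2$ and a dependence on $d$. The guarantees are statistical, and the running time can be exponential.

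## 1 Introduction

A policy that already does something sensible is often the cheapest prior knowledge available for reinforcement learning (RL). JSRL (Uchendu et al., 2023) uses such a guide-policy directly: the guide acts for part of an episode, and the learner takes over.

Uchendu et al. prove polynomial sample complexity under two conditions. The guide must visit the state features that the optimal policy visits. The learner must also be able to solve contextual bandit problems over those features, for example by regressing on the Q-function of an arbitrary policy. The second condition is demanding. A robot that acts from images does not know the relevant features, and it may be unable to tell states apart at all. What must a guide supply to such a learner?

Our answer starts from what the learner knows at the handoff: which guide was running, what it saw, or what it reports. Weighting episodes by functions of this information gives several signed measures over hidden states. Any continuation can be evaluated on these measures by rollouts, and their linear combinations can represent distributions that the guide never produces.

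The learner can therefore conjecture that a policy's state distributions are particular combinations, compute the return that this implies, and check it by running the policy. If the check fails, one of the policy's own continuations exposes the error. That continuation is kept as a test for all later conjectures. The errors involve only measures within one step of the guide. The number of tests needed therefore depends on the dimension of this neighborhood, however complicated the rest of the environment is.

Our main theorem (Theorem 4.3) has two consequences.

- **Arbitrary environments with finitely many observations.** Polynomially many episodes suffice to compete with every history-dependent policy whose beliefs the guide spans. The bound does not involve the number of hidden states or the rank of the environment. If spanning fails on an event of probability $p$, the extra loss is at most $p$ (Corollary 4.4).
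- **Agnostic policy search with rich observations.** When values have low rank, polynomially many episodes suffice to compete with the best spanned policy in any finite class of reactive policies (Corollary 4.5).

We also show that the coverage condition of JSRL implies spanning when there are finitely many feature values and the handoff is suitably informative about them (Proposition 5.1). Every low-rank environment has a small guide that spans all policies at once (Proposition 5.2).

## 2 Related Work

**Rolling in with a prior policy.** The analysis of JSRL follows Policy Search by Dynamic Programming (Bagnell et al., 2003), which builds on the restart distributions of Kakade and Langford (2002). That method competes with an arbitrary policy class if the roll-in distribution nearly equals the comparator's state distribution. Under a bounded density ratio, it needs a class that can approximate greedy policies. We allow the comparator's distribution to be an unknown signed combination of roll-ins, and we assume no closure property.

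**Agnostic policy search.** Without a guide, the sample complexity in low-rank Markov decision processes (MDPs) is exponential in the rank (Sekhari et al., 2021). Krishnamurthy et al. (2025) show that neither a covering reset distribution nor a local simulator suffices alone. They give an algorithm for Block MDPs that uses both. Li (2026) shows that resets remain insufficient when the class contains an optimal policy. Our algorithm never returns to a previously sampled state.

**Partial observability.** General partially observable MDPs (POMDPs) require exponentially many episodes (Krishnamurthy et al., 2016). Polynomial guarantees typically assume informative observations or known informative action sequences (Jin et al., 2020; Liu et al., 2022, 2023), or access to the hidden states during training (Lee et al., 2023; Cai et al., 2024). Zhang and Jiang (2025) evaluate history-dependent policies offline under belief coverage together with a revealing condition. These results rely on a small state space, a low rank or a realizable model class. Corollary 4.4 relies on none of them.

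**Learning automata from queries.** The closest conceptual precedent is Angluin (1981). She learns a deterministic automaton from membership queries, given strings that reach all of its live states. Keeping the suffixes of counterexamples as tests comes from query learning of automata (Angluin, 1987; Rivest and Schapire, 1993; Beimel et al., 2000). Kakade et al. (2023) and Liu and Moitra (2024) learn uncontrolled low-rank sequence models in polynomial time by conditioning on chosen histories. We cannot condition on a history, and our environment need not have low rank.

**Borrowed techniques.** Representing occupancies by linear combinations subject to flow constraints appears in planning (Abbasi-Yadkori et al., 2014; Banijamali et al., 2019). Related density-ratio methods in offline RL also require a value function class (Zhan et al., 2022). Choosing the most promising unrefuted hypothesis and counting refutations by volume follows Jiang et al. (2017). Our volume argument is that of barycentric spanners (Awerbuch and Kleinberg, 2008).

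## 3 Preliminaries

**Environment.** The hidden state space $\mathcal S$ and observation space $\mathcal O$ are countable, there are $A$ actions, and the horizon is $H\ge2$. The first state $s_1$ has a fixed law. At step $h$, the state emits $o_h$, the agent chooses $a_h$, and $(r_h,s_{h+1})$ is drawn from a law depending on $(h,s_h,o_h,a_h)$. Rewards are nonnegative and sum to at most $1$ from any state onward. Since $s_h$ may be the whole history, this covers non-Markovian environments. The learner sees observations and rewards only.

**Controllers.** A *rule* is a map $x:o\mapsto(a_x(o),z_x(o))$ that selects an action and a label in $[Z]$. Fix a finite set $\mathcal X$ of rules.

A *controller* is a rooted graph with one layer $N_h$ of nodes per step, in which every node is reachable from the root. Each node $\nu$ carries a rule $x_\nu\in\mathcal X$. Each label either leads to a node of the next layer, written $(\nu,z)\to\nu'$, or halts. At node $\nu$, the controller applies $x_\nu$, collects the reward and follows the label. All labels halt at step $H$.

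For a controller $\kappa$ rooted at step $h$, let $V^\kappa(s)$ be the expected reward collected from $s_h=s$ until it halts. Each node is itself the root of a controller, so $V^\nu$ is defined. For $\pi$ rooted at step $1$, put $J(\pi)=\mathbb E V^\pi(s_1)$. Continuing arbitrarily after a halt can only increase the return.

The learner is given a set $\Pi$ of controllers rooted at step $1$, and $|\pi|$ denotes the number of nodes of $\pi$. Reactive policies have $Z=1$. If $\mathcal O$ is finite, using observations as labels gives every deterministic history-dependent policy.

For a finite signed measure $\mu$ on the states at step $h$, write
$$\mu(\kappa)=\sum_s\mu(s)V^\kappa(s),\qquad \|\mu\|=\max_\kappa|\mu(\kappa)|,$$
where $\kappa$ ranges over all controllers over $\mathcal X$ rooted at step $h$. This seminorm is at most the $\ell_1$ norm. If values depend on the state only through some features, it sees only those features.

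**Guide.** On request, the guide plays steps $1,\dots,h-1$ and hands over a *report* $y$. It is a black box that may use memory, the value of $h$ and privileged information. For each $h$, the law of $(y,s_h)$ is the same on every call, and the future is independent of $y$ given $s_h$ and the learner's actions. The report can simply be the history that the learner watched.

The learner has a set $\mathcal W$ of $m$ *weights* $w:y\mapsto[-1,1]$, one of which is the constant $1$. Define
$$\mu_{h,w}(s)=\mathbb E\big[w(y)\mathbf 1\{s_h=s\}\big].$$
These measures are unknown, but $\mu_{h,w}(\kappa)$ can be estimated by handing control to $\kappa$.

## 4 Jump-Starting with Guides That Span

We first explain how weighted roll-ins predict the return of a policy. We then give the algorithm and its analysis.

### 4.1 Rolling In With Weighted Guides

For a measure $\mu$ at step $h$ and a rule $x$, let $r^x(\mu)$ be the resulting one-step reward. Let $\mu^{x,z}$ be the resulting measure on $s_{h+1}$, restricted to the event $z_x(o_h)=z$. Both are linear in $\mu$.

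Fix $K\ge1$. A *hypothesis* $(\pi,c)$ consists of $\pi\in\Pi$ and a vector $c_\nu\in\mathbb R^{\mathcal W}$ for each node of $\pi$. The root's vector is the unit vector of the constant weight, and
$$\sum_{\nu\in N_h}\|c_\nu\|_1\le K\quad\text{for every }h.$$
The hypothesis claims that the state measure arriving at $\nu\in N_h$ is $\tilde\rho_\nu=\sum_wc_{\nu,w}\mu_{h,w}$. Its *predicted return* and its *mismatch* at a non-root node $\nu'$ are
$$\tilde J(\pi,c)=\sum_\nu r^{x_\nu}(\tilde\rho_\nu),\qquad D_{\nu'}=\sum_{(\nu,z)\to\nu'}\tilde\rho_\nu^{\,x_\nu,z}-\tilde\rho_{\nu'}.$$
They satisfy the identity (Lemma A.1)
$$J(\pi)-\tilde J(\pi,c)=\sum_{\nu\ne\text{root}}D_\nu(\nu).\tag{1}$$
A wrong prediction is thus always witnessed by the policy's own continuations.

For $2\le h\le H$, every mismatch at step $h$ is a linear combination of the measures in
$$\mathcal E_h=\{\mu_{h,w}\}_{w}\ \cup\ \{\mu_{h-1,w}^{x,z}\}_{w,x,z}.$$
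The coefficients of $D_{\nu'}$ have $\ell_1$ norm at most
$$M_{\nu'}=\|c_{\nu'}\|_1+\sum_{(\nu,z)\to\nu'}\|c_\nu\|_1.$$
We say that the *local rank* is at most $d\ge1$ if, for every such $h$, the matrix $(\mu(\kappa))_{\mu\in\mathcal E_h,\,\kappa}$ has rank at most $d$.

### 4.2 Algorithm

A *test* is a controller $\kappa$ rooted at a step $h\ge2$. Let $G$ denote the reward that it collects. To *measure* it, the learner runs two batches of $n$ episodes.

- The guide hands over to $\kappa$ at step $h$. The average of $w(y)G$ estimates $\mu_{h,w}(\kappa)$.
- The guide hands over at step $h-1$, the learner takes a uniformly random action, and $\kappa$ follows. The average of $A\,w(y)\mathbf 1\{x(o_{h-1})=(a_{h-1},z)\}G$ estimates $\mu_{h-1,w}^{x,z}(\kappa)$.

Substituting these estimates gives $\hat D_\nu(\kappa)$ for every node at step $h$ of every hypothesis. Similarly, after a handoff and a uniform action at step $h$, the average of $A\,w(y)\mathbf 1\{a_x(o_h)=a_h\}r_h$ estimates $r^x(\mu_{h,w})$. This gives an estimate $\hat J(\pi,c)$ of $\tilde J(\pi,c)$.

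Put $\tau=\varepsilon/(60dH)$. The integers $T,q,n$ are specified in Appendix A.1.

> **Algorithm 1: JSRL with spanning guides**
>
> **Input:** guide, $\mathcal W$, $\Pi$, $K$, $d$, $\varepsilon$, $\delta$.
>
> Estimate the one-step rewards from $n$ episodes per step. Set $\mathcal C_h=\varnothing$ for $2\le h\le H$. Repeat at most $T$ times:
>
> 1. Choose $(\pi,c)$ maximizing $\hat J(\pi,c)$ subject to $\sum_{\nu\in N_h}|\hat D_\nu(\kappa)|\le5\tau$ for all $h\ge2$ and $\kappa\in\mathcal C_h$.
> 2. Run $\pi$ without the guide for $n$ episodes. If its average reward before halting is at least $\hat J(\pi,c)-\varepsilon/2$, **return** $\pi$.
> 3. If $|\pi|\le q$, select all non-root nodes. Otherwise draw $q$ non-root nodes independently, with probabilities proportional to $M_\nu$.
> 4. Measure the controller rooted at each selected node, and add it to the set $\mathcal C_h$ for its step.
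>
> If step 1 is infeasible or the loop ends, return any policy.

For each $\pi$, step 1 is a linear program in $c$. Step 2 corresponds to the performance threshold of JSRL, and the growing collection of tests takes the place of its curriculum.

### 4.3 Theoretical Analysis

We begin with what cannot be achieved. The statements refer to the following condition, which is our replacement for state coverage. For a node $\nu\in N_h$ of $\pi$, let $\rho_\nu(s)$ be the probability that $\pi$ is at $\nu$ with $s_h=s$. We call $\pi$ *$(K,\zeta)$-spanned* if some hypothesis $(\pi,c)$ satisfies
$$\sum_{\nu\in N_h}\|\rho_\nu-\tilde\rho_\nu\|\le\zeta\quad\text{for every }h.$$

**Theorem 4.1 (Lower bounds).** *Let $H\ge2$. In each family below, $Z=1$ and the optimal policy is reactive. Each conclusion holds on some member of the family.*

*(a) Let $K\in[3,\infty]$ and $0<\varepsilon\le1/16$. There is a family with three hidden states, four actions and $m=2$ in which the guide visits every state of the optimal policy with at least half of its probability. If $K<\infty$, the optimal policy is $(K,0)$-spanned. Every learner using at most $\min\{(K-1)^2,2^H\}/(400\varepsilon^2)$ episodes has expected suboptimality at least $\varepsilon$.*

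*(b) Take the family in (a) with $K=3$ and $\varepsilon=1/16$. Every learner that chooses at most $2^{H-2}$ episodes without looking at their rewards has expected suboptimality at least $1/32$.*

*(c) There is a family with two actions and $m=2^{H-1}+1$ in which the optimal policy is $(2,0)$-spanned. Every learner using fewer than $2^{H-2}$ episodes has expected suboptimality at least $1/4$.*

Part (a) with $K=\infty$ shows that coverage of hidden states alone gives no polynomial guarantee. This does not contradict the theorem of Uchendu et al., whose learner has access to the features. Part (b) shows that logged data cannot replace adaptive continuations. Part (c) shows that a logarithmic dependence on $m$ requires a further parameter, such as the local rank.

**Assumption 4.2 (Quality of the guide).** *The comparator $\pi^\star\in\Pi$ is $(K,\zeta)$-spanned for some $\zeta\le\varepsilon/(60dH)$.*

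The comparator need not be optimal, and its coefficients are unknown to the learner.

**Theorem 4.3 (Main theorem).** *Let $\varepsilon,\delta\in(0,1)$, and suppose that the local rank is at most $d$. With probability at least $1-\delta$, Algorithm 1 returns $\hat\pi\in\Pi$ such that*
$$J(\hat\pi)\ge J(\pi^\star)-\varepsilon$$
*simultaneously for all $\pi^\star$ satisfying Assumption 4.2. The number of episodes is*
$$\tilde O\!\left(\frac{A\,B\,K^2d^3H^3\,\big(Z+\log(m|\mathcal X|)\big)}{\varepsilon^2}\right),\qquad B=\min\Big\{\max_{\pi\in\Pi}|\pi|,\ \frac{HKZ}{\varepsilon}\Big\}.$$
*Here $\tilde O$ hides logarithmic factors in $H,K,Z,d,1/\varepsilon$ and $1/\delta$.*

With finitely many observations, the local rank is bounded automatically. To state the result, use observations as labels and allow every choice of actions. For a deterministic history-dependent policy $\pi$, let $u_h=(o_1,\dots,o_{h-1})$, and let $b_u$ be the law of $s_h$ given $u_h=u$. Define
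$$k(u)=\min\Big\{\|c\|_1:\ \big\|b_u-\textstyle\sum_wc_w\mu_{h,w}\big\|=0\Big\},$$
with $k(u)=\infty$ if there is no such $c$.

**Corollary 4.4 (Arbitrary environments).** *Suppose $|\mathcal O|=O<\infty$. Up to logarithmic factors, $m^3A^4O^5H^4K^3/\varepsilon^3$ episodes suffice to return, with probability at least $1-\delta$, a policy $\hat\pi$ such that*
$$J(\hat\pi)\ge J(\pi)-\varepsilon-\mathbb P_\pi(u_h\notin\mathcal G\text{ for some }h\le H).$$
*This holds simultaneously for every deterministic history-dependent $\pi$ and every nonempty prefix-closed set $\mathcal G$ of histories with $\mathbb E_\pi[k(u_h)\mathbf 1\{u_h\in\mathcal G\}]\le K$ for $2\le h\le H$.*

**Corollary 4.5 (Agnostic search with rich observations).** *Let $\Pi$ be any finite class of deterministic reactive policies. Suppose that the environment is a POMDP with $d$ hidden states or a low-rank MDP of rank $d$, or more generally has local rank at most $d$. Then*
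$$\tilde O\big(AK^2d^3H^4\log(m|\Pi|)/\varepsilon^2\big)$$
*episodes suffice, with probability at least $1-\delta$, to return a member of $\Pi$ within $\varepsilon$ of every $(K,0)$-spanned member.*

By Theorem 4.1(a), the dependence on $K$ and $\varepsilon$ in Corollary 4.5 is optimal up to logarithms when $3\le K\le2^{H/2}$.

## 5 Which Guides Span?

### 5.1 Several Guides

Suppose that $\ell$ guides are available, perhaps trained on other tasks. Choose one uniformly, report its index, and add the $\ell$ indicators to $\mathcal W$. If each belief of the comparator is a combination of their handoff distributions with coefficients of $\ell_1$ norm at most $L$, then $K=\ell L$ suffices. None of the guides needs to obtain any reward.

### 5.2 Guides That Cover

The next result connects spanning to the coverage assumption of Uchendu et al. The policies being learned never see the features.

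**Proposition 5.1.** *Suppose that all $V^\kappa$ depend on the state only through a feature $\phi(s)$ taking at most $F$ values per step. Suppose that the law of $\phi(s_h)$ under $\pi$ is at most $C$ times its law under the guide. Finally, suppose that for each step $h\ge2$ and each value $f$ visited by the guide, some $\beta^f\in\mathbb R^{\mathcal W}$ with $\|\beta^f\|_1\le\Gamma$ satisfies*
$$\sum_w\beta^f_w\,\mathbb E[w(y)\mid\phi(s_h)=f']=\mathbf 1\{f=f'\}$$
*for all visited $f'$. Then $\pi$ is $(\Gamma CF,0)$-spanned and the local rank is at most $F$.*

A privileged guide that reports $\phi(s_h)$ once, at the handoff, gives $\Gamma=1$ with indicator weights. A noisy report also works if its confusion matrix is invertible, and the learner need not know that matrix.

### 5.3 Existence of a Spanning Guide

**Proposition 5.2.** *Suppose that at each step the functions $V^\kappa$ span a space of dimension at most $d$. Then there is a guide with $m=d+1$ weights for which every controller is $(d^2,0)$-spanned.*

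With this guide, Corollary 4.5 competes with all of $\Pi$. The exponential cost of agnostic search in low-rank MDPs is therefore a cost of finding the guide.

## 6 Conclusion

A guide can make policy search tractable for a learner that represents neither the environment nor its values. It suffices that weighted handoffs linearly reproduce the comparator's state distributions, and that the measures within one step of the guide have small dimension. With finitely many observations and few weights, the second requirement always holds.

## 7 Limitations

The algorithm optimizes over $\Pi$, which can take exponential time. It needs bounds on $K$ and $d$, and spanning cannot generally be checked in advance. We do not claim that the polynomials are optimal, apart from the dependence noted after Corollary 4.5. The bound is polynomial in the number of labels, so a controller may store only logarithmically many new bits per step. We leave open whether the rank condition can be removed when observations are rich and $m$ is small.

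Uchendu et al. conjecture that JSRL with Q-learning tolerates partial coverage. Corollary 4.4 proves a partial-coverage guarantee for a different algorithm and does not settle that conjecture.

## A Appendix

### A.1 Setup and Notations

With $\tau=\varepsilon/(60dH)$, set
$$T=\Big\lfloor Hd\log_2\frac{KZ}{\tau}\Big\rfloor+1,\qquad q=\Big\lceil\frac{16HKZ}{\varepsilon}\ln\frac{3T}{\delta}\Big\rceil,$$
$$n=\Big\lceil\frac{4AK^2}{\tau^2}\ln\frac{6(H+2qT)\,2^Z|\mathcal X|\,m}{\delta}\Big\rceil.$$
There are finitely many controllers, and the coefficients range over a compact set. The maximum in step 1 is therefore attained whenever the program is feasible.

Each node has at most $Z$ outgoing edges, so every hypothesis satisfies
$$\sum_{\nu\in N_h}M_\nu\le K+KZ\le2KZ\qquad(2\le h\le H).\tag{2}$$

### A.2 Proof of Theorem 4.1

The constructions are combination locks (Koenig and Simmons, 1993). Masking a lock with a decoy in the roll-in distribution is an idea also used by Krishnamurthy et al. (2025) and Li (2026). In all three parts, there is a single observation, and the rules are the constant actions.

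**Part (a).** Put $\alpha=1/(K-1)\in[0,1/2]$ and $\Delta=4\varepsilon\le1/4$. The states are $+1,-1,0$, with $s_1=+1$. The actions are $0,1,\uparrow,\downarrow$, and the unknown parameter is $\theta\in\{0,1\}^H$.

At step $h$, action $\theta_h$ preserves the state and action $1-\theta_h$ sends it to $0$. Action $\uparrow$ sends any state to $+1$ with probability $(1+\alpha)/2$ and to $-1$ otherwise. Action $\downarrow$ does the same with $-\alpha$ in place of $\alpha$. The only reward is $r_H\sim\mathrm{Bernoulli}(1/2+\Delta s_{H+1})$.

An action sequence $a$ has value $1/2+\Delta f_\theta(a)$. If $a$ has no arrow, then $f_\theta(a)=\mathbf 1\{a=\theta\}$. Otherwise $|f_\theta(a)|\le\alpha$. The optimal policy plays $\theta$ and stays at $+1$. A policy that plays $\theta$ with probability $p_\theta$ has suboptimality at least
$$\Delta(1-\alpha)(1-p_\theta)\ge2\varepsilon(1-p_\theta).\tag{3}$$

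The guide plays uniformly random arrows and reports its last one as $\sigma=\pm1$. Take $\mathcal W=\{1,\sigma\}$, with $\sigma=0$ when $h=1$. Writing $e_\pm$ for the point masses at $\pm1$, we have, for $h\ge2$,
$$\mu_{h,1}=\tfrac12(e_++e_-),\qquad\mu_{h,\sigma}=\tfrac\alpha2(e_+-e_-).$$
So the guide visits $+1$ with probability $1/2$. If $\alpha>0$, then $e_+=\mu_{h,1}+\alpha^{-1}\mu_{h,\sigma}$, and these coefficients have norm $K$.

The learner can simulate this guide, so an episode amounts to choosing an action sequence and observing $r_H$. Let $\mathbb P_0$ be the law of the interaction when all final rewards are fair coins. For $|t|\le1/4$,
$$\mathrm{kl}(\tfrac12\,\|\,\tfrac12+t)=-\tfrac12\ln(1-4t^2)\le\tfrac83t^2.$$
For each $a$, the average of $f_\theta(a)^2$ over $\theta$ is at most $\max\{\alpha^2,2^{-H}\}$. By the chain rule, the stated episode budget gives
$$2^{-H}\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac83\cdot\frac{16}{400}<\frac18.$$
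By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Since $\sum_\theta p_\theta\le1$, the average of $\mathbb E_\theta p_\theta$ is at most $2^{-H}+1/4\le1/2$. Now (3) proves the claim.

**Part (b).** Let $\theta$ be uniform. The reward law of $a$ depends on $\theta_1$ only if $a$ has no arrow and $a_{2:H}=\theta_{2:H}$. With probability at least $1/2$, none of the chosen sequences has this form. That event is independent of $\theta_1$, and on it the output is also independent of $\theta_1$. Hence $\mathbb E[1-p_\theta]\ge1/4$, and (3) gives suboptimality at least $1/32$.

**Part (c).** The actions are $0$ and $1$, and the parameter is $\theta=(\theta_2,\dots,\theta_H)$. Playing $a_1=1$ pays $1/2$ and enters a lock. The lock pays a further $1/2$ at step $H$ exactly when $a_{2:H}=\theta$.

Playing $a_1=0$ pays nothing and draws a uniform hidden pair $(\sigma,v)\in\{\pm1\}\times\{0,1\}^{H-1}$. The final reward is then
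$$\tfrac14\big(1+\sigma(-1)^{\langle v,a_{2:H}\rangle}\big).$$

The guide always plays $0$ and reports $(\sigma,v)$. The weights are $1$ and $w_u=\sigma(-1)^{\langle v,u\rangle}$ for $u\in\{0,1\}^{H-1}$. For $h\ge2$ and a continuation $a_{h:H}$, orthogonality of parities gives
$$\mu_{h,w_u}(a_{h:H})=\tfrac14\mathbf 1\{u=(0,\dots,0,a_{h:H})\}.$$
The optimal policy's state gives this continuation the value $\frac12\mathbf 1\{a_{h:H}=\theta_{h:H}\}$. Continuations that halt early have value zero in both cases. So $2\mu_{h,w_u}$ with $u=(0,\dots,0,\theta_{h:H})$ represents that state exactly, and the optimal policy is $(2,0)$-spanned.

Episodes with $a_1=0$ carry no information about $\theta$. Each other episode tests one guess. For uniform $\theta$, after $t<2^{H-2}$ episodes the output plays $(1,\theta)$ with probability at most $(t+1)/2^{H-1}\le1/2$. Every other sequence has value at most $1/2$, while the optimum is $1$. ∎

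### A.3 Upper Bound

We need four lemmas.

**Lemma A.1.** *Identity (1) holds for every hypothesis.*

*Proof.* For every measure $\mu$ and node $\nu$, the Bellman equation gives
$$\mu(\nu)=r^{x_\nu}(\mu)+\sum_{z,\nu':\,(\nu,z)\to\nu'}\mu^{x_\nu,z}(\nu').$$
Put $\Phi_h=\sum_{\nu\in N_h}\tilde\rho_\nu(\nu)$, with $N_{H+1}=\varnothing$. Apply the equation to $\mu=\tilde\rho_\nu$ and sum over $\nu\in N_h$:
$$\Phi_h=\sum_{\nu\in N_h}r^{x_\nu}(\tilde\rho_\nu)+\Phi_{h+1}+\sum_{\nu'\in N_{h+1}}D_{\nu'}(\nu').$$
The root's measure is the law of $s_1$, so $\Phi_1=J(\pi)$. Summing over $h$ proves the identity. ∎

**Lemma A.2.** *Suppose that $(\pi,c)$ witnesses that $\pi$ is $(K,\zeta)$-spanned. Then $|\tilde J(\pi,c)-J(\pi)|\le H\zeta$. Moreover, $\sum_{\nu\in N_h}|D_\nu(\kappa)|\le3\zeta$ for every $h\ge2$ and every controller $\kappa$ rooted at step $h$.*

*Proof.* Put $e_\nu=\tilde\rho_\nu-\rho_\nu$. We have $J(\pi)=\sum_\nu r^{x_\nu}(\rho_\nu)$. The quantity $r^{x_\nu}(e_\nu)$ is the value under $e_\nu$ of the controller that applies $x_\nu$ and halts. It is therefore at most $\|e_\nu\|$ in absolute value, which proves the first claim.

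The true measures satisfy $\rho_{\nu'}=\sum_{(\nu,z)\to\nu'}\rho_\nu^{x_\nu,z}$. Hence
$$\sum_{\nu'\in N_h}|D_{\nu'}(\kappa)|\le\zeta+\sum_{\nu\in N_{h-1}}\sum_z|e_\nu^{x_\nu,z}(\kappa)|.$$
Fix $\nu$. Let $\kappa^+$ apply $x_\nu$, continue with $\kappa$ on the labels for which $e_\nu^{x_\nu,z}(\kappa)\ge0$, and halt on the others. Let $\kappa^-$ apply $x_\nu$ and continue with $\kappa$ on the complementary labels. Their immediate rewards cancel, so
$$\sum_z|e_\nu^{x_\nu,z}(\kappa)|=e_\nu(\kappa^+)-e_\nu(\kappa^-)\le2\|e_\nu\|.$$
Summing over $\nu$ proves the second claim. ∎

**Lemma A.3.** *With probability at least $1-2\delta/3$, every average in step 2 is within $\varepsilon/8$ of its mean, and every hypothesis satisfies*
$$|\hat J(\pi,c)-\tilde J(\pi,c)|\le H\tau,\qquad\sum_{\nu\in N_h}|\hat D_\nu(\kappa)-D_\nu(\kappa)|\le2\tau\tag{4}$$
*for every measured test $\kappa$, where $h$ is its step.*

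*Proof.* Put $\eta=\tau/K\le1$. Each batch is fresh, so we may condition on the test being measured. In its second batch, consider, for each $w$, $x$ and $\sigma\in\{\pm1\}^Z$, the variable
$$X=A\,w(y)\,\mathbf 1\{a_x(o_{h-1})=a_{h-1}\}\,\sigma_{z_x(o_{h-1})}\,G.$$
Its mean is $\sum_z\sigma_z\mu_{h-1,w}^{x,z}(\kappa)$. It satisfies $|X|\le A$ and $\mathbb EX^2\le A$. The variables in the first batch and in the reward batches obey the same two bounds.

By Bernstein's inequality, each average has error greater than $\eta$ with probability at most $2\exp(-n\eta^2/(4A))$. There are at most $H+2qT$ batches, each with at most $2^Z|\mathcal X|m$ averages. Thus all errors are at most $\eta$ with probability at least $1-\delta/3$.

On this event, maximizing over $\sigma$ gives
$$\sum_z\big|\hat\mu_{h-1,w}^{x,z}(\kappa)-\mu_{h-1,w}^{x,z}(\kappa)\big|\le\eta\quad\text{for all }w,x.$$
The coefficients in each layer have total norm at most $K$. The incoming terms of the mismatches therefore contribute total error at most $K\eta=\tau$. So do the terms $\tilde\rho_\nu$, and so does each layer of the predicted return. This proves (4).

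By Hoeffding's inequality, the at most $T$ averages in step 2 fail with total probability at most $2T\exp(-n\varepsilon^2/32)\le\delta/3$. ∎

**Lemma A.4.** *Let $Y$ be a normed space of dimension $k\le d$, and let $0<\xi<1$. There is a nondecreasing function $\mathrm{vol}$ from finite subsets of the unit ball to $[\xi^d,1]$ with the following property. For each such subset $\mathcal C$, there are $y_1,\dots,y_k$, each belonging to $\mathcal C$ or having norm at most $\xi$, such that every $v$ in the unit ball satisfies*
$$\mathrm{vol}(\mathcal C\cup\{v\})\le2\,\mathrm{vol}(\mathcal C)\quad\Longrightarrow\quad v=\sum_i\beta_iy_i\ \text{ with all }|\beta_i|\le2.$$

*Proof.* If $k=0$, take $\mathrm{vol}=1$. Otherwise choose $e_1,\dots,e_k$ in the unit ball with maximal absolute determinant, and normalize that determinant to $1$. Define $\mathrm{vol}(\mathcal C)$ as the largest absolute determinant of a $k$-tuple from $\mathcal C\cup\{\xi e_1,\dots,\xi e_k\}$. It is nondecreasing and lies in $[\xi^k,1]$.

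Let $(y_i)$ attain this maximum, so that it is a basis. If $v=\sum_i\beta_iy_i$, replacing $y_i$ by $v$ multiplies the determinant by $\beta_i$. Hence $|\beta_i|\le\mathrm{vol}(\mathcal C\cup\{v\})/\mathrm{vol}(\mathcal C)$. ∎

### A.4 Proof of Theorem 4.3 and Corollaries

**Proof of Theorem 4.3.** If no policy satisfies Assumption 4.2, only the episode count needs proof. Otherwise, work on the event of Lemma A.3.

*A spanned comparator is never eliminated.* Let $(\pi^\star,c^\star)$ witness Assumption 4.2, so that $\zeta\le\tau$. By Lemma A.2 and (4), its estimated mismatches sum to at most $5\tau$ on every test. It is therefore feasible in every iteration, and the chosen hypothesis satisfies
$$\hat J(\pi,c)\ge\hat J(\pi^\star,c^\star)\ge J(\pi^\star)-2H\tau.$$
If step 2 returns $\pi$, then
$$J(\pi)\ge\hat J(\pi,c)-\frac{5\varepsilon}8\ge J(\pi^\star)-\varepsilon.$$
It remains to show that step 2 returns within $T$ iterations.

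*A potential for each step.* Identify a controller $\kappa$ rooted at step $h$ with the vector $(\mu(\kappa))_{\mu\in\mathcal E_h}$. These vectors have sup norm at most $1$ and span a space $Y_h$ of dimension at most $d$. For $\nu\in N_h$, the mismatch $D_\nu$ is a linear functional on $Y_h$ with
$$|D_\nu(v)|\le M_\nu\|v\|_\infty.\tag{5}$$
Apply Lemma A.4 to $Y_h$ with $\xi=\tau/(KZ)$. In a given iteration, call $\nu\in N_h$ *new* if adding its controller to the current $\mathcal C_h$ would more than double $\mathrm{vol}(\mathcal C_h)$.

*Nodes that are not new contribute little.* Fix $h$, and let $(y_i)$ be the basis given by Lemma A.4 for $\mathcal C_h$. If $y_i\in\mathcal C_h$, feasibility and (4) give
$$\sum_{\nu\in N_h}|D_\nu(y_i)|\le7\tau.$$
If instead $\|y_i\|_\infty\le\xi$, then (2) and (5) bound the same sum by $2KZ\xi=2\tau$. All nodes at step $h$ that are not new are combinations of this one basis, with coefficients bounded by $2$. Consequently,
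$$\sum_{\nu\in N_h\text{ not new}}|D_\nu(\nu)|\le2\sum_i\sum_{\nu\in N_h}|D_\nu(y_i)|\le14d\tau.\tag{6}$$

*A failed check finds a new node.* If step 2 does not return, then
$$J(\pi)<\hat J(\pi,c)-\frac{3\varepsilon}8\le\tilde J(\pi,c)+H\tau-\frac{3\varepsilon}8.$$
By (1), (5) and (6),
$$\sum_{\nu\text{ new}}M_\nu\ \ge\ \sum_{\nu\text{ new}}|D_\nu(\nu)|\ \ge\ \frac{3\varepsilon}8-15dH\tau\ =\ \frac\varepsilon8.$$
If step 3 selects all non-root nodes, it selects a new one. Otherwise, by (2), each draw is new with probability at least $\varepsilon/(16HKZ)$.

In any iteration where the new nodes have mass at least $\varepsilon/8$, the conditional probability that all $q$ draws miss them is at most $\delta/(3T)$. Except on a further event of probability $\delta/3$, every failed check therefore more than doubles one of the volumes.

Each volume stays in $[\xi^d,1]$. There can thus be at most $(H-1)d\log_2(1/\xi)<T$ failed checks, and the algorithm returns in step 2.

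*Episode count.* The algorithm uses at most
$$n\Big(H+T\big(1+2\min\{q,\max_{\pi\in\Pi}|\pi|\}\big)\Big)$$
episodes. Substituting the parameters gives the stated bound. ∎

**Proof of Corollary 4.4.** Take all rules of the form $o\mapsto(a(o),o)$, so that $Z=O$ and $|\mathcal X|=A^O$. Let $\Pi$ contain all controllers. The measure $\mu_{h-1,w}^{x,z}$ depends only on $w$, the observation $z$ and the action $a_x(z)$. Hence $\mathcal E_h$ contains at most $m(1+AO)$ distinct measures, and we may take $d=m(1+AO)$.

Given $\pi$ and $\mathcal G$, let $\pi^\star$ be the tree whose nodes are the histories in $\mathcal G$. It follows $\pi$ and halts upon leaving $\mathcal G$. Its node measures are $\rho_u=\mathbb P_\pi(u)b_u$.

At each non-root node, multiply the coefficients attaining $k(u)$ by $\mathbb P_\pi(u)$, using zero for histories of probability zero. This shows that $\pi^\star$ is $(K,0)$-spanned. Halting loses at most $1$, and only when the trajectory leaves $\mathcal G$. Theorem 4.3 with $B\le HKO/\varepsilon$ gives the result. ∎

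**Proof of Corollary 4.5.** Here $Z=1$, $|\mathcal X|\le H|\Pi|$ and $B\le H$. With $d$ hidden states, the local rank is at most $d$.

In a low-rank MDP, the next observation has law $\langle\phi_h(o_h,a_h),\psi_h(\cdot)\rangle$ for unknown $d$-dimensional maps. Take the hidden state to be $s_{h+1}=(o_h,a_h)$. Every $V^\kappa$ at step $h+1$ is then linear in $\phi_h(s_{h+1})$, so the local rank is again at most $d$. Apply Theorem 4.3. ∎

**Proof of Proposition 5.1.** The rank bound is immediate. For $h\ge2$, let $g_h$ be the guide's feature law. The measure $\sum_w\beta^f_w\mu_{h,w}$ has feature marginal equal to $g_h(f)$ times the point mass at $f$. Set
$$c_\nu=\sum_{f:\,g_h(f)>0}\frac{\rho_\nu(\phi=f)}{g_h(f)}\,\beta^f.$$
Then $\tilde\rho_\nu$ and $\rho_\nu$ have the same feature marginal, so $\|\tilde\rho_\nu-\rho_\nu\|=0$. Moreover,
$$\sum_{\nu\in N_h}\|c_\nu\|_1\le\Gamma\sum_{f:\,g_h(f)>0}\frac{\mathbb P_\pi(\phi(s_h)=f)}{g_h(f)}\le\Gamma CF.\qquad∎$$

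**Proof of Proposition 5.2.** Fix $h\ge2$, and identify measures whose difference has seminorm zero. Consider the finite set of sums $\sum_{\nu\in N_h}\sigma_\nu\rho_\nu$, over all controllers rooted at step $1$ and all signs $\sigma_\nu=\pm1$. Its span has dimension $k\le d$ and contains every $\rho_\nu$.

Choose a basis $\mu^1,\dots,\mu^k$ from this set with maximal absolute determinant. By Cramer's rule, its coordinate functionals $\beta_i$ are bounded by $1$ on the set. Choosing $\sigma_\nu$ to be the sign of $\beta_i(\rho_\nu)$ shows that every controller satisfies
$$\sum_{\nu\in N_h}|\beta_i(\rho_\nu)|\le1.$$

The guide draws $i$ uniformly from $[d]$. If $i\le k$, it runs the controller defining $\mu^i$ and reports $i$ together with the sign of the node reached. It reports sign $0$ if that controller has halted or if $i>k$.

Let $w_i$ equal the reported sign when the index is $i$, and $0$ otherwise. Then $\mu_{h,w_i}=\mu^i/d$ for $i\le k$. The coefficients $c_{\nu,w_i}=d\,\beta_i(\rho_\nu)$ represent each $\rho_\nu$ exactly, and their total norm in the layer is at most $d^2$. Adding the constant weight gives $m=d+1$. ∎
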